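# A SHORT SOLUTION OF THE ONE-BLOCK OUTLIER PREDICTION GAME, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 1 of Papantoni-Kazakos's 1987 report on robust prediction gives an explicit saddle point for predicting a Gaussian datum from one block of observations, which is replaced by independent outliers with probability ε. Assume that 0 < ε < 1 and that the nominal predictor is not zero. We show that the printed formula is correct for one observation and false for two or more. We prove the corrected theorem, including uniqueness, for every block length and every absolutely continuous nominal process with zero mean and finite variance. The corrected saddle point is known from work of Ruckdeschel. Our proof completes one square and bounds one integral, with no variational argument. The same argument proves the printed formula in all dimensions when the outlier density is required to have the elliptical symmetry of the Gaussian nominal density.

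## I. INTRODUCTION

When the law of a process is known, its next value is best predicted, in the mean-squared sense, by a conditional expectation. For Gaussian processes this rule is linear, so a single outlier can move it arbitrarily far. One remedy is to design the predictor against an opponent who chooses the outlier distribution. Papantoni-Kazakos, [4], poses such a game for one block of data. We take her Theorem 1, which announces its unique solution, as the main theorem of that report. Its other two theorems concern an ad hoc extension to longer records, and we make no claim about them.

The proof in [4] appeals to the calculus of variations without carrying it out, and the saddle point property and uniqueness are quoted from [3]. The theorem cannot be proved as printed, because it is false for two or more observations. The correct predictor clips the nominal prediction itself, whereas the printed one shrinks it according to the Mahalanobis length of the whole observation vector.

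The closest earlier result is that of Ruckdeschel, [5, Theorem 3.2(1)], who gives the correct saddle point for general signals and observation spaces. He credits the outlier model, in one dimension, to Birmiwal and Shen and to Birmiwal and Papantoni-Kazakos, (see [1]). We have not seen those two papers, and do not know whether they amend [4].

As we recall it, the proof in [5] has two stages; we have rechecked the statement of that theorem but not its proof. The first stage computes the posterior mean under arbitrary contamination and minimizes a convex functional of the contaminating density by a Lagrange multiplier. The second verifies the saddle point, using the fact that the worst outliers lie where the clipped rule saturates. That device goes back to Huber, [2].

Our simplification is to remove the optimization over densities altogether. Huber's device and the normal equation of least squares suffice, and they also give uniqueness, which the statement in [5] does not assert. We use no multiplier, convexity argument, minimax theorem or continuity condition, and our proofs rely on none of the cited results.

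Section II states the game and the printed claim. Section III gives the corrected theorem and determines what survives of the printed one. Section IV treats a first order autoregression, and section V concludes. Both theorems are proved in the Appendix.

## II. PRELIMINARIES

Fix $n\ge2$ and $0<\varepsilon<1$, and put $d=n-1$. Let $\{X_j\}$ be the nominal process, with $E\{X_n\}=0$ and $E\{X_n^2\}=\sigma^2<\infty$. Let $U=(X_1,\dots,X_d)$ have density $f_o$, and write

$$m_o(y)=E\{X_n\mid U=y\},\qquad q=(1-\varepsilon)f_o .$$

The observed vector is

$$Y=(1-V)U+VZ,\qquad P(V=1)=\varepsilon=1-P(V=0),$$

where $V$, $Z$ and the nominal process are independent, and $Z$ has an unknown density. This is the block model of [4] when all observations lie in the first block, which is the range $2\le n\le m+1$ of its Theorem 1. The possible densities of $Y$ form the class

$$\mathcal F=\Big\{f:\ f\ge q,\ \int f=1\Big\}.$$

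Integrals are over $R^d$. For each $f\in\mathcal F$, the outlier part $f-q$ is nonnegative and has mass $\varepsilon$.

For a measurable predictor $g$, let $e(f,g)=E\{[X_n-g(Y)]^2\}$. A pair $(f^*,g^*)$ with $f^*\in\mathcal F$ solves the *saddle point game* if

$$e(f,g^*)\le e(f^*,g^*)\le e(f^*,g)\qquad\text{for all } f\in\mathcal F \text{ and all } g. \tag{1}$$

It solves the *maximin problem* if

$$e(f^*,g^*)=\inf_g e(f^*,g)=\sup_{f\in\mathcal F}\ \inf_g e(f,g). \tag{2}$$

These are problems (16) and (17) of [4].

For a zero mean Gaussian nominal process, let $P$ be the nonsingular covariance matrix of $U$. Then $m_o(y)=B^Ty$ for some vector $B$, and we set

$$s=(B^TPB)^{1/2},\qquad r(y)=(y^TP^{-1}y)^{1/2}.$$

Theorem 1 of [4] asserts that the pair

$$f'=q\max(1,r/\lambda),\qquad g'=m_o\min(1,\lambda/r), \tag{3}$$

with $\lambda$ determined by $\int f'=1$, solves (2) and is the unique solution of (1).

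Two degenerate cases need no theorem. If $\varepsilon=0$, the only density is $f_o$, and the best predictor is $m_o$. If $m_o(U)=0$ almost surely, then $e(f,g)=\sigma^2+\int fg^2$. Every pair $(f,0)$ is then a solution, so uniqueness fails for $\varepsilon>0$.

## III. SADDLE POINT PREDICTION OPERATIONS

### Solution of the Game

**Theorem 1**

*In the model of section II, Gaussian or not, suppose that $m_o(U)$ is not almost surely zero. Define*

$$f^*=q\max(1,|m_o|/c),\qquad g^*=m_o\min(1,c/|m_o|), \tag{4}$$

*with $g^*=0$ where $m_o=0$. Exactly one $c>0$ gives $\int f^*=1$. For this $c$, the pair $(f^*,g^*)$ solves both (1) and (2). Every solution $(f,g)$ of either problem has $f=f^*$ a.e., and $g=g^*$ a.e. on $\{f_o>0\}$.*

The idea is as follows. Under $f^*$, the posterior probability that the block is clean is $q/f^*=\min(1,c/|m_o|)$, so $g^*$ is the conditional mean of $X_n$. Against $g^*$, an outlier at $z$ costs $\sigma^2+g^*(z)^2$, and $f^*$ puts all its outliers where this cost is greatest.

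In [4], the saddle point property is left open for non Gaussian processes, because the predictor may then be discontinuous. Theorem 1, like [5], shows that continuity plays no part.

### The Printed Pair

**Theorem 2**

*In the model of section II, let the nominal process be zero mean Gaussian, with $B\ne0$. Exactly one $\lambda>0$ gives $\int f'=1$ in (3), and the following statements hold.*

*(i) If $n=2$, then $(f',g')=(f^*,g^*)$, so the theorem of [4] is true as printed.*

*(ii) If $n\ge3$, then*

$$\sup_{f\in\mathcal F}e(f,g')-e(f',g')=\varepsilon s^2\lambda^2\,\frac{n-2}{n-1}>0, \tag{5}$$

*and $e(f',g')<\sup_{f\in\mathcal F}\inf_g e(f,g)$. Thus $(f',g')$ solves neither (1) nor (2).*

*(iii) Let $\mathcal F_r$ consist of the members of $\mathcal F$ that depend on $y$ only through $r(y)$. If $\mathcal F$ is replaced by $\mathcal F_r$, then for every $n\ge2$ the pair $(f',g')$ is the unique solution of (1) and of (2), up to null sets.*

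Thus the printed pair is optimal against an opponent who chooses the size of an outlier but not its direction. In one dimension the direction is only a sign, and choosing it gains nothing.

## IV. FIRST ORDER GAUSSIAN AUTOREGRESSION

Let $X_j=\alpha X_{j-1}+W_j$ be stationary, where $0<|\alpha|<1$ and the $W_j$ are i.i.d. standard Gaussian. Then $\sigma^2=(1-\alpha^2)^{-1}$, $m_o(y)=\alpha y_d$ and $s=|\alpha|\sigma$. Write $\Phi$ and $\phi$ for the standard Gaussian distribution and density functions. Since $m_o(U)/s$ is standard Gaussian, the threshold in (4) is $c=ks$, where

$$2\Phi(k)-1+2\phi(k)/k=(1-\varepsilon)^{-1}.$$

This is Huber's equation, [2]. Formula (A.1) below and a Gaussian integration by parts give

$$e(f^*,g^*)=\sigma^2-\int qm_og^*=\sigma^2-(1-\varepsilon)s^2\,[2\Phi(k)-1].$$

The optimal predictor therefore uses only the last observation. Its worst-case error is below $\sigma^2$ and does not depend on $n$.

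The printed predictor behaves quite differently. The condition $\int f'=1$ gives $\lambda\ge(1-\varepsilon)E\{r(U)\}$. Since $r(U)^2$ is chi-squared with $d$ degrees of freedom, Hölder's inequality gives

$$E\{r(U)\}^2\ge \frac{E\{r(U)^2\}^3}{E\{r(U)^4\}}=\frac{d^2}{d+2}.$$

Counting only the error incurred when $V=1$, and using (A.6) below, we obtain

$$\sup_{f\in\mathcal F}e(f,g')\ \ge\ \varepsilon s^2\lambda^2\ \ge\ \varepsilon(1-\varepsilon)^2s^2\,\frac{d^2}{d+2}.$$

This bound tends to infinity with the block length. For long blocks, $g'$ has a larger worst-case error than the predictor that always returns zero.

## V. CONCLUSIONS

For $0<\varepsilon<1$ and a nonzero nominal predictor, the one-block game is solved uniquely by clipping the nominal conditional mean. The proof rests on two properties of the pair (4): $f^*g^*=qm_o$, and $|g^*|$ is maximal wherever $f^*>q$. The Gaussian pair printed in [4] has the first property in every dimension, and the second only in dimension one. In higher dimensions it solves the game restricted to elliptically symmetric outliers, but not the game that was posed.

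## APPENDIX

### Proof of Theorem 1

*The threshold.* We have $0<\int q|m_o|<\infty$. By dominated and monotone convergence, $\int q\max(1,|m_o|/c)$ is continuous in $c>0$, with limit $\infty$ at zero and limit $1-\varepsilon$ at infinity. It decreases strictly while it exceeds $1-\varepsilon$, so it equals 1 exactly once.

*The normal equation.* If $\int fg^2=\infty$, then $e(f,g)=\infty$. Otherwise we expand the square. Outliers contribute nothing to $E\{X_ng(Y)\}$, because they are independent of the zero mean variable $X_n$. Hence

$$e(f,g)=\sigma^2+\int fg^2-2\int qm_og. \tag{A.1}$$

Put $h=qm_o/f$, with $h=0$ where $f=0$. Since $f\ge q$, we have $fh=qm_o$ and $\int fh^2\le\int qm_o^2<\infty$. Thus $e(f,g)=\sigma^2-\int fh^2+\int f(g-h)^2$, and

$$g\text{ minimizes } e(f,\cdot)\iff fg=qm_o\ \text{ a.e.} \tag{A.2}$$

*The saddle point.* By (4), $f^*g^*=qm_o$, so (A.2) gives the right inequality in (1). Also $|g^*|\le c$, with equality wherever $f^*>q$. So (A.1) gives the left inequality:

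$$e(f,g^*)-e(f^*,g^*)=\int(f-q)\,g^{*2}-\int(f^*-q)\,g^{*2}\le\varepsilon c^2-\varepsilon c^2=0. \tag{A.3}$$

*The maximin problem and uniqueness.* By (1), every $f\in\mathcal F$ satisfies

$$\inf_g e(f,g)\le e(f,g^*)\le e(f^*,g^*)=\inf_g e(f^*,g). \tag{A.4}$$

Hence $(f^*,g^*)$ solves (2), as does any other saddle point, for the same reason.

If $(f,g)$ solves (2), then (A.4) holds with equality, so $g^*$ minimizes $e(f,\cdot)$. By (A.2), $fg^*=qm_o=f^*g^*$ a.e. Thus $f=f^*$ a.e. where $m_o\ne0$, while $f\ge q=f^*$ where $m_o=0$. Both densities have mass one, so $f=f^*$ a.e. Finally, (A.2) gives $f^*g=f^*g^*$ a.e., so $g=g^*$ a.e. on $\{f_o>0\}$. ∎

### Proof of Theorem 2

The threshold argument above, with $r$ in place of $|m_o|$, shows that $\lambda$ exists and is unique. By (3), $f'g'=qm_o$, so $g'$ minimizes $e(f',\cdot)$.

*Part (i).* If $d=1$, then $|m_o|=sr$. So (3) is (4) with $c=s\lambda$.

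*Part (iii).* Put $x=P^{-1/2}y$, and let $\theta$ be the angle between $x$ and $P^{1/2}B$. Then $r=|x|$, $m_o=sr\cos\theta$, and

$$g'=s\min(r,\lambda)\cos\theta .$$

By symmetry among the $d$ coordinates, $\cos^2\theta$ has mean $1/d$ on each sphere about the origin. The Gaussian function $q$ depends only on $r$. Hence $f'\in\mathcal F_r$, and every $f\in\mathcal F_r$ satisfies

$$\int(f-q)\,g'^2=\frac{s^2}{d}\int(f-q)\min(r,\lambda)^2\le\frac{\varepsilon s^2\lambda^2}{d}. \tag{A.5}$$

Equality holds for $f=f'$, because $f'=q$ where $r\le\lambda$. As in (A.3), this gives $e(f,g')\le e(f',g')$, so $(f',g')$ is a saddle point on $\mathcal F_r$.

The chain (A.4) now applies to this pair and this class. It shows that the pair solves (2), and that any solution $(f,g)$ of either problem has $fg'=f'g'$ a.e. Since $g'\ne0$ off a hyperplane, $f=f'$ a.e. Then $g=g'$ a.e. by (A.2).

*Part (ii).* The function $g'^2$ is continuous and attains its maximum $s^2\lambda^2$. Taking $Z$ uniform on ever smaller balls about a maximizer shows that

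$$\sup_{f\in\mathcal F}\int(f-q)\,g'^2=\varepsilon s^2\lambda^2. \tag{A.6}$$

Subtracting $\int(f'-q)g'^2=\varepsilon s^2\lambda^2/d$ and using (A.1), we obtain (5).

Finally, $e(f',g')=\inf_g e(f',g)\le\sup_{f\in\mathcal F}\inf_g e(f,g)$. If equality held, then $(f',g')$ would solve (2). By Theorem 1 it would equal $(f^*,g^*)$ a.e., and so would be a saddle point. This contradicts (5). ∎

## REFERENCES

[1] Birmiwal, K. and Papantoni-Kazakos, P. (1994), "Outlier resistant prediction for stationary processes", Statistics and Decisions, 12, 395-427. See also Birmiwal, K. and Shen, J. (1993), "Optimal robust filtering", Statistics and Decisions, 11, 101-119.

[2] Huber, P.J. (1964), "Robust estimation of a location parameter", Annals of Math. Stat., 35, 73-101.

[3] Papantoni-Kazakos, P. (1984), "A game theoretic approach to robust filtering", Information and Control, 60, 168-191.

[4] Papantoni-Kazakos, P. (1987), "Robust prediction operations for stationary processes", Report UVA/525682/EE88/101 (AFOSR-TR-87-1085, AD-A185 408), Univ. of Virginia, Charlottesville.

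[5] Ruckdeschel, P. (2010), "Optimally (distributional-)robust Kalman filtering", arXiv:1004.3393.
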